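# HYPER MARKOV LAWS WITH GIVEN CLIQUE MARGINALS ON ARBITRARY UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Dawid and Lauritzen proved that hyperconsistent laws on the cliques of a decomposable graph extend to a law on its Markov distributions under which the marginal distributions are conditionally independent across every separator. This paper removes decomposability from that existence theorem. What replaces it is the necessary condition that the clique laws have some joint extension on each incomplete prime component, together with one of three alternative regularity conditions on that extension.

For clique laws with finite support the solution is canonical: one minimizes the expected information of the random distribution, and then maximizes the entropy of its law. Continuous problems are solved by a category argument.

In particular, every graph carries such laws with multinomial, Dirichlet, Wishart or inverse Wishart clique marginals. For smooth clique laws, uniqueness holds exactly when the graph is decomposable. In the normal case the same is true of the existence of a solution with a density.

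*Key words and phrases.* Covariance selection, contingency tables, global Markov property, hyper Markov law, marginal problem, multiinformation, nondecomposable graphs.

## 1. Introduction.

A prior distribution for a graphical model, or the sampling distribution of an estimator in it, is a *law* for a random Markov distribution $\theta$. Dawid and Lauritzen (1993), cited below as DL, showed how to build such laws from local pieces. By their Theorems 3.9 and 3.10, if the graph is decomposable, hyperconsistent laws for the clique marginals $\theta_C$ extend uniquely to a law under which

$$\theta_A\perp\!\!\!\perp\theta_B\mid\theta_S\qquad\text{whenever }S\text{ separates }A\text{ from }B.\tag{1}$$

Most later developments retain decomposability [Letac and Massam (2007), Heinz (2009), Byrne and Dawid (2015), Massam and Wesołowski (2016) and, for density operators, Lauritzen and Zwiernik (2026)]. The closest work on general graphs is that of Roverato (2002) for covariance selection and of Massam, Liu and Dobra (2009) for contingency tables. They show that the standard conjugate priors have hyper Markov properties across the *complete* separators between prime components. Their results concern particular families rather than prescribed clique laws, and they do not address (1) inside a prime component. We know of no earlier existence theorem that does.

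The four-cycle $1\sim2\sim3\sim4\sim1$ shows where the difficulty lies. Let $\theta$ be normal with covariance matrix $\Sigma$ and concentration matrix $K$, and put $S=\{1,3\}$. Then

$$-(\Sigma_{SS}^{-1})_{13}=K_{12}K_{23}/K_{22}+K_{14}K_{43}/K_{44}.$$

The two terms on the right are determined by $\theta_{\{1,2,3\}}$ and $\theta_{\{1,3,4\}}$, respectively, and their sum by $\theta_S$. If these two marginals are drawn independently given $\theta_S$, as in the construction of DL, the equation will usually fail and the combined distribution will leave the model. A law satisfying (1) must make each term a function of $\theta_S$. It must do the same for $\{2,4\}$, and it must still have the required laws on the four edges.

We show that these demands can be met on every graph. Our main result, Theorem 5.1, applies when the clique laws are, on each incomplete prime component, the marginals of some law of one of the following kinds: a discrete law on distributions of finite information; an arbitrary law on distributions having densities; or a law on positive tables or normal distributions whose association parameters have a conditional density. No independence properties are asked of that law. A decomposable graph has no incomplete prime components, so the existence theorem of DL is a special case.

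The result has limitations. Our solutions of the continuous problems are degenerate, in that $\theta_S$ determines $\theta$ within an incomplete prime component. Theorem 5.5 shows that in the normal model every solution is necessarily singular. Outside the three kinds of law just listed, we obtain (1) only along an arbitrarily chosen triangulation, assuming finite expected information (Theorem 3.4). The strong hyper Markov property is not considered.

We first reduce the problem to prime graphs. We then give two constructions, one variational and one topological, and assemble them into the main theorem. After that we identify the conclusions for which decomposability is really needed, and turn to examples. Two technical proofs are placed in the Appendix.

## 2. Globally hyper Markov laws.

### 2.1. *Notation.*

Let $\mathcal G$ be a finite simple undirected graph with vertex set $V$ and set of cliques $\mathcal C$. We write $\mathrm{bd}(v)$ for the neighbours of $v$ and $\mathrm{cl}(v)=\mathrm{bd}(v)\cup\{v\}$. A vertex is *simplicial* if its boundary is complete.

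A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. For a separation we always put $S=A\cap B$. It is *proper* if neither set is $V$, and a *decomposition* if $S$ is complete. Every complete set lies within $A$ or within $B$.

A set $U$ is *prime* if the induced graph $\mathcal G_U$ has no proper decomposition. The maximal prime sets are the *prime components* [Leimer (1993)]. The graph is decomposable if and only if it has no chordless cycle of length at least four or, equivalently, all its prime components are complete.

Each variable $X_v$ takes values in a Polish space. Spaces of probability measures carry the weak topology. A *law over* $U$ is a Borel probability measure on the set of all distributions of $X_U$. Subscripts denote marginalization, for both distributions and laws. We use the usual rules of symmetry, decomposition, weak union and contraction for conditional independence (Properties 1–4 of DL).

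If distributions $Q$ over $A$ and $R$ over $B$ agree on $A\cap B$, then $Q\star R$ is the unique distribution with these marginals under which $X_A\perp\!\!\!\perp X_B\mid X_{A\cap B}$. This operation is Borel, because conditional probabilities are limits of elementary ones along a fixed sequence of finite partitions.

Laws $\mathcal M$ over $A$ and $\mathcal N$ over $B$ are *hyperconsistent* if they agree on $A\cap B$. In that case $\mathcal M\odot\mathcal N$ is the unique law with these marginals under which $\theta=\theta_A\star\theta_B$ almost surely and $\theta_A\perp\!\!\!\perp\theta_B\mid\theta_{A\cap B}$. These constructions are Lemmas 2.5 and 3.3 of DL, and they need no assumption on the graph.

### 2.2. *Definition and basic properties.*

**DEFINITION 2.1.** A distribution $\theta$ belongs to $M(\mathcal G)$ if $\theta=\theta_A\star\theta_B$ for every separation $(A,B)$. A law $\mathcal L$ is *globally hyper Markov* over $\mathcal G$ if $\mathcal L=\mathcal L_A\odot\mathcal L_B$ for every separation $(A,B)$.

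Two sets separated by $S$ can be enlarged to a separation with intersection $S$. Thus $M(\mathcal G)$ consists of the globally Markov distributions, and a law is globally hyper Markov precisely when it is concentrated on $M(\mathcal G)$ and satisfies (1).

From now on $\{\mathcal M_C:C\in\mathcal C\}$ is a pairwise hyperconsistent family of laws. It determines a law $\mathcal M_D$ over each complete set $D$.

**DEFINITION 2.2.** An *extension over* $U$ is a law over $U$ whose marginal on every complete $D\subseteq U$ is $\mathcal M_D$. When $U=V$ we speak simply of an *extension*.

For distributions, the following gluing property is standard [Lauritzen (1996), Chapter 3]. For laws one must allow for the fact that $\theta_{A\cup B}$ need not be a function of $(\theta_A,\theta_B)$.

**LEMMA 2.3.** *Let $(U,W)$ be a decomposition of $\mathcal G$. If $\mathcal M$ and $\mathcal N$ are hyperconsistent, and globally hyper Markov over $\mathcal G_U$ and $\mathcal G_W$, then $\mathcal M\odot\mathcal N$ is globally hyper Markov over $\mathcal G$.*

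PROOF. Let $(A,B)$ be a separation. As $D=U\cap W$ is complete, we may assume $D\subseteq A$. We argue twice. The first time $Y_F$ means $X_F$, under a fixed $\theta=\theta_U\star\theta_W$ with $\theta_U\in M(\mathcal G_U)$ and $\theta_W\in M(\mathcal G_W)$. The second time it means $\theta_F$, under $\mathcal M\odot\mathcal N$. In both readings $Y_A$ is a function of $(Y_{A\cap U},Y_{A\cap W})$; in the second this is because $\theta_A=\theta_{A\cap U}\star\theta_{A\cap W}$.

The pair $(A\cap U,B\cap U)$ is a separation of $\mathcal G_U$, so $Y_{B\cap U}\perp\!\!\!\perp Y_{A\cap U}\mid Y_{S\cap U}$. From $Y_U\perp\!\!\!\perp Y_W\mid Y_D$ and $D\subseteq A\cap U$ we also have $Y_{B\cap U}\perp\!\!\!\perp Y_W\mid Y_{A\cap U}$. Contraction gives $Y_{B\cap U}\perp\!\!\!\perp(Y_{A\cap U},Y_W)\mid Y_{S\cap U}$, and the same holds with $U$ and $W$ interchanged. Hence

$$Y_{B\cap U}\perp\!\!\!\perp(Y_A,Y_{B\cap W})\mid Y_{S\cap U},\qquad Y_{B\cap W}\perp\!\!\!\perp Y_A\mid Y_{S\cap W}.\tag{2}$$

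Since $Y_S$ is a function of $Y_A$, weak union and contraction yield

$$(Y_{B\cap U},Y_{B\cap W})\perp\!\!\!\perp Y_A\mid Y_S.$$

It remains to see that $Y_B$ is a function of $(Y_{B\cap U},Y_{B\cap W},Y_S)$. This is obvious for $Y=X$. For $Y=\theta$, the relations (2) for $X$ show that $\theta_B=\theta_{B\cap U}\star(\theta_{B\cap W}\star\theta_S)$. □

**PROPOSITION 2.4.** *Suppose that a globally hyper Markov extension is given over each incomplete prime component. Then there is a globally hyper Markov extension over $V$ having these laws as marginals.*

PROOF. We use induction on $|V|$. There is nothing to prove if $V$ is prime, so let $(U,W)$ be a proper decomposition. Every prime set $P$ lies in $U$ or in $W$, for otherwise $(P\cap U,P\cap W)$ would decompose it properly. Hence a prime component of $\mathcal G_U$ or $\mathcal G_W$ either is a prime component of $\mathcal G$ or lies in the complete set $U\cap W$. The incomplete prime components of $\mathcal G$ are therefore exactly those of the two subgraphs.

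By induction we obtain extensions over $U$ and $W$. Both have marginal $\mathcal M_{U\cap W}$, and Lemma 2.3 applies. □

## 3. Laws of least information.

### 3.1. *Optimal extensions.*

Define the *information* of a distribution by

$$I(\theta)=\mathrm{KL}\Big(\theta\,\Big\|\,\bigotimes_v\theta_v\Big),$$

where KL is Kullback–Leibler divergence. This is the multiinformation studied by Studený (2005). It is nonnegative and lower semicontinuous, and it does not increase under marginalization.

Let $Q$ over $A$ and $R$ over $B$ agree on $S=A\cap B$ and have finite information. Let $q$, $r$ and $q_S$ be the densities of $Q$, $R$ and $Q_S$ with respect to the products of their univariate marginals. Then $Q\star R$ has density $qr/q_S$, and the logarithm of each factor is integrable. Therefore

$$I(Q\star R)=I(Q)+I(R)-I(Q_S).\tag{3}$$

The same factorization gives, when $I(\theta)<\infty$ and $A\cup B=V$,

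$$I(\theta)=I(\theta_A\star\theta_B)+\mathrm{KL}(\theta\,\|\,\theta_A\star\theta_B).\tag{4}$$

It is classical that minimizing $I$ subject to given clique marginals produces a Markov distribution [Dempster (1972), Csiszár (1975)]. We also minimize over the way in which the random clique marginals are coupled. Call an extension *optimal* if it minimizes $\mathbf E\,I(\theta)$ among all extensions. Part (iii) of the next lemma is what overcomes the difficulty described in the Introduction.

**LEMMA 3.1.** *Suppose some extension has $\mathbf E\,I(\theta)<\infty$. Then:*

(i) *The optimal extensions form a nonempty compact convex set $\Pi^*$.*

(ii) *Every member of $\Pi^*$ is concentrated on $M(\mathcal G)$.*

(iii) *If $\mathcal L\in\Pi^*$ and $(A,B)$ is any separation, then $\mathcal L_A\odot\mathcal L_B\in\Pi^*$.*

PROOF. The extensions form a closed convex set. Choose compact sets $F_v$ with $\mathcal M_{\{v\}}(F_v)>1-\varepsilon$. By Prokhorov's theorem the set $\{\theta:\theta_v\in F_v\text{ for all }v\}$ is compact, and every extension gives it probability at least $1-|V|\varepsilon$. So the set of extensions is compact. Expected information is affine and lower semicontinuous on it, which proves (i).

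Let $\mathcal L\in\Pi^*$. Every clique lies in $A$ or $B$, so the map $\theta\mapsto\theta_A\star\theta_B$ carries $\mathcal L$ to an extension. By (4) it lowers the expected information unless $\theta=\theta_A\star\theta_B$ almost surely. This proves (ii).

The law $\mathcal L_A\odot\mathcal L_B$ is also an extension. By (3) and (ii), the expected information under either it or $\mathcal L$ equals

$$\mathbf E\,I(\theta_A)+\mathbf E\,I(\theta_B)-\mathbf E\,I(\theta_S).$$

These three terms are finite and are the same under the two laws. This proves (iii). □

NOTE. If the $\mathcal M_C$ are concentrated on centred nonsingular normal distributions, then so is every optimal extension. Indeed, a distribution $\theta$ with such clique marginals and finite information has a Lebesgue density, and hence a nonsingular covariance matrix. The centred normal distribution $\theta'$ with that covariance has the same clique marginals, and $I(\theta)=I(\theta')+\mathrm{KL}(\theta\|\theta')$.

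### 3.2. *Discrete laws.*

Suppose $I(\theta)<\infty$. The distributions with the same clique marginals as $\theta$ form a compact convex set, on which $I$ is the divergence from one fixed product measure. By lower semicontinuity and strict convexity, $I$ has a unique minimizer $\bar\theta$ on this set. We call the distributions $\bar\theta$ *minimal*. A minimal distribution is determined by its clique marginals.

**THEOREM 3.2.** *Let $\mathcal G$ be any graph. Suppose that each $\mathcal M_C$ has finite support and that some extension has finite expected information. Then exactly one optimal extension has maximal Shannon entropy, and this law is globally hyper Markov.*

PROOF. Let $\Gamma$ be the set of minimal distributions whose clique marginals are atoms of the respective $\mathcal M_C$. It is finite. Every optimal extension is concentrated on $\Gamma$, since otherwise the map $\theta\mapsto\bar\theta$ would improve it. Thus $\Pi^*$ is a compact convex subset of a finite-dimensional simplex, and the entropy $H$ has a unique maximizer $\mathcal L$ in it.

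Given a separation, put $\mathcal L'=\mathcal L_A\odot\mathcal L_B$. By Lemma 3.1, $\mathcal L'\in\Pi^*$, and under both laws $\theta$ and $(\theta_A,\theta_B)$ determine each other. With the entropies of random variables computed under $\mathcal L$,

$$H(\mathcal L)=H(\theta_A)+H(\theta_B\mid\theta_A)\le H(\theta_A)+H(\theta_B\mid\theta_S)=H(\mathcal L').$$

Uniqueness of the maximizer gives $\mathcal L'=\mathcal L$. □

**COROLLARY 3.3.** *If some extension $\mathcal N$ is concentrated on countably many distributions, each of finite information, then there is a globally hyper Markov extension.*

PROOF. List the atoms of $\mathcal N$, the first having mass $p>0$, and let $\mathcal N^n$ be $\mathcal N$ conditioned on the first $n$ of them. Apply Theorem 3.2 to the clique marginals of $\mathcal N^n$ to obtain a law $\mathcal L^n$. All these laws are concentrated on the set $\Gamma$ defined above, which is now countable.

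We have $\mathcal L^n_C\le\mathcal M_C/p$, and a point of $\Gamma$ is determined by its clique marginals. So for each $\varepsilon>0$ some finite subset of $\Gamma$ has mass at least $1-\varepsilon$ under every $\mathcal L^n$. A subsequence therefore converges in total variation. Its limit is an extension concentrated on $M(\mathcal G)$.

For a discrete law, $\theta_A\perp\!\!\!\perp\theta_B\mid\theta_S$ means that

$$\Pr(\theta_A=a,\theta_B=b)\Pr(\theta_S=s)=\Pr(\theta_A=a)\Pr(\theta_B=b)$$

whenever $a_S=b_S=s$. These equations pass to the limit. □

### 3.3. *General laws.*

Without discreteness, Lemma 3.1 still gives the independences belonging to any one triangulation, while keeping the law on the smaller model $M(\mathcal G)$.

**THEOREM 3.4.** *Suppose some extension has finite expected information, and let $\mathcal G^*$ be a decomposable graph obtained by adding edges to $\mathcal G$. Then there is an extension which is concentrated on $M(\mathcal G)$ and globally hyper Markov over $\mathcal G^*$.*

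PROOF. Take $\mathcal L\in\Pi^*$. By Proposition 2.4 there is a globally hyper Markov law $\mathcal L'$ over $\mathcal G^*$ which agrees with $\mathcal L$ on the cliques of $\mathcal G^*$. It is an extension, and both laws are concentrated on $M(\mathcal G^*)$.

Let $(C_i)$ be a perfect sequence of the cliques of $\mathcal G^*$, with separators $(S_i)$. Repeated use of (3) gives

$$I(\theta)=\sum_i I(\theta_{C_i})-\sum_i I(\theta_{S_i})$$

almost surely under either law. The expected informations are thus equal. Hence $\mathcal L'\in\Pi^*$, and Lemma 3.1(ii) applies. □

## 4. Continuous problems.

Throughout this section $\mathcal G$ is prime and incomplete, although the definitions apply to every graph. Then $\mathcal G$ is connected, and for each proper separation the set $S$ contains two nonadjacent vertices. Improper separations impose no condition in Definition 2.1.

### 4.1. *Recoupling.*

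Let $\Omega$ be an open subset of $\mathbb R^d\times\mathbb R^J$, with $J$ finite, and write its points as $\omega=(\xi,\tau)$. Let $\mathcal J$ be a family of subsets of $J$. Two distinct indices are *apart* if no member of $\mathcal J$ contains both.

Let $P$ be a probability on $\Omega$ under which $\tau$ has a conditional Lebesgue density given $\xi$. Thus $P\ll\lambda$, where $\lambda$ is the product of the distribution of $\xi$ and Lebesgue measure. Let $\mathcal Q_0$ consist of the probabilities $Q\ll\lambda$ on $\Omega$ under which $(\xi,\tau_F)$ has the same distribution as under $P$, for every $F\in\mathcal J$. Let $\mathcal Q$ be the weak closure of $\mathcal Q_0$ among probabilities on $\Omega$. Its members have these same marginals.

**LEMMA 4.1.** *Let $\Phi$ be a finite nonempty set of continuously differentiable real functions on $\Omega$. Suppose that for each $\phi\in\Phi$, at $\lambda$-almost every point, there are indices $j,k$ which are apart and satisfy*

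$$\frac{\partial\phi}{\partial\tau_j}\,\frac{\partial\phi}{\partial\tau_k}\ne0.\tag{5}$$

*Then the $Q\in\mathcal Q$ under which, for every $\phi\in\Phi$, the point $\omega$ is almost surely a Borel function of $\phi(\omega)$ form a dense $G_\delta$ subset of $\mathcal Q$. This set has the cardinality of the continuum.*

PROOF. See Section B of the Appendix. □

The idea of hiding information in the fine structure of a variable is well known. It underlies the approximation of independence by complete dependence in Kimeldorf and Sampson (1978), and the results on testing conditional independence of Shah and Peters (2020) and Sutherland (2026), the last of which also uses category. Here it has to be carried out for several functions at once, with overlapping marginals held exactly fixed.

### 4.2. *Distributions with densities.*

The next result makes no regularity assumption on the law itself.

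**PROPOSITION 4.2.** *Suppose the variables are real and that, under some extension $\mathcal N$, the distribution $\theta$ almost surely has a Lebesgue density. Then there is a globally hyper Markov extension.*

PROOF. Let $\theta$ have law $\mathcal N$, let $\xi$ be its image under a Borel injection into $\mathbb R$, and draw $\tau$ from $\theta$. Let $P$ be the distribution of $(\xi,\tau)$ on $\mathbb R\times\mathbb R^V$. Apply Lemma 4.1 with $\mathcal J=\mathcal C$ and the functions $\tau_u+\tau_v$, for $u$ and $v$ distinct and nonadjacent. For a resulting $Q$, put $\theta'=Q(\tau\in\cdot\mid\xi)$.

The distribution of $(\xi,\tau_C)$ is unchanged, so $\theta'_C=\theta_C$ almost surely. Hence the law of $\theta'$ is an extension.

Given a proper separation, choose nonadjacent $u,v\in S$. There is a Borel function $h$ such that, for almost every $\xi$, we have $(\xi,X)=h(X_u+X_v)$ with $\theta'$-probability one. So $X$ is a function of $X_S$ under $\theta'$, whence $\theta'=\theta'_A\star\theta'_B$. Moreover $\xi$ is the almost sure value of a fixed function of $X_S$. Thus $\xi$, and with it $\theta'$, is a Borel function of $\theta'_S$. This implies $\theta'_A\perp\!\!\!\perp\theta'_B\mid\theta'_S$. □

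The distributions $\theta'$ obtained in this way are singular. We next show how to remain within the usual parametric models.

### 4.3. *Tables and normal distributions.*

We call $\theta$ *regular* in either of two settings. In each we define its *moments*, and give each moment a complete set as its *scope*.

(i) Each $X_v$ takes values in $\{0,\dots,r_v\}$, $r_v\ge1$, and $\theta$ is strictly positive. The moments with scope $D$ are the probabilities $\theta(X_D=i_D)$ for which no coordinate of $i_D$ is zero. Here $D$ ranges over the nonempty complete sets.

(ii) The distribution $\theta$ is centred, normal and nonsingular. The moments are the variances, with scopes $\{v\}$, and the covariances along edges, with scopes $\{u,v\}$.

Write the moment vector as $\omega=(\xi,\tau)$, where $\xi$ collects the moments whose scope is a single vertex. Thus $\xi$ describes the univariate marginals and $\tau$ the associations. For complete $D$, the marginal $\theta_D$ and the moments with scope contained in $D$ determine each other.

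We use a standard fact about these exponential families [Dempster (1972), Barndorff-Nielsen (1978), Lauritzen (1996)]. The moment vectors of regular distributions form an open convex set $\Omega$. Each $\omega\in\Omega$ belongs to exactly one regular $\theta^\omega\in M(\mathcal G)$, and the map from $\omega$ to the canonical parameter of $\theta^\omega$ is an analytic diffeomorphism.

**DEFINITION 4.3.** A law is *smooth* if it is concentrated on regular distributions and $\tau$ has a conditional Lebesgue density given $\xi$.

A smooth law need not be concentrated on $M(\mathcal G)$. Every law with a density on all tables, or on all covariance matrices, is smooth. So is every law with a density on the correlation matrices, since the distribution of $\xi$ is unrestricted. Marginals of smooth laws are smooth.

**PROPOSITION 4.4.** *If there is a smooth extension, then there are continuum many globally hyper Markov extensions concentrated on regular distributions.*

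PROOF. Let $P$ be the distribution of $\omega$ under the smooth extension. For each clique, let $\mathcal J$ contain the set of coordinates of $\tau$ with scope in that clique. Two coordinates are then apart exactly when the union of their scopes is incomplete. For distinct nonadjacent $u,v$, let $\phi_{uv}(\omega)$ be the covariance of $X_u$ and $X_v$ under $\theta^\omega$. This is an analytic function.

To verify (5), fix $\xi$. The corresponding section of $\Omega$ is open and convex. Let $J_\xi$ be the set of $j$ for which $\partial\phi_{uv}/\partial\tau_j$ does not vanish identically on it. Suppose no two members of $J_\xi$ are apart. Then the union $D$ of their scopes is complete and, by convexity, $\phi_{uv}$ is a function of $\theta_D$ on the section. The set $D$ omits one of $u$ and $v$, say $u$.

Choose a path $u=v_0,\dots,v_r=v$, and let $Z_w$ denote $X_w$ standardized according to $\xi$. Let $\theta$ have univariate marginals $\xi$, with the variables off the path independent of everything else, and with those on the path forming a Markov chain such that

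$$\mathbf E(Z_{v_i}\mid X_{v_{i-1}})=\varepsilon Z_{v_{i-1}}.$$

In the normal case this is an autoregression. For tables, multiply the product distribution by $\prod_i(1+\varepsilon Z_{v_{i-1}}Z_{v_i})$.

For small $\varepsilon>0$, both $\theta$ and $\theta_u\otimes\theta_{V\setminus\{u\}}$ are regular and factorize over edges, so both belong to $M(\mathcal G)$. They have the same $\xi$ and the same marginal on $D$. But the correlation of $X_u$ and $X_v$ is $\varepsilon^r$ under the first and zero under the second, a contradiction.

So $J_\xi$ contains two indices which are apart. The zero set of a nonzero analytic function on a connected open set is null, and Fubini's theorem gives (5) almost everywhere.

Now take any $Q$ supplied by Lemma 4.1 for the functions $\phi_{uv}$. The law of $\theta^\omega$ under $Q$ is an extension concentrated on $M(\mathcal G)$. For every proper separation, $\theta_S$ determines some $\phi_{uv}$, and hence determines $\theta$ almost surely. Therefore $\theta_A\perp\!\!\!\perp\theta_B\mid\theta_S$. Different choices of $Q$ give different laws. □

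## 5. Existence and uniqueness.

### 5.1. *The existence theorem.*

We return to a general graph and collect the preceding results.

**THEOREM 5.1.** *Let $\mathcal G$ be any finite undirected graph, and let $\{\mathcal M_C\}$ be pairwise hyperconsistent laws over its cliques. Suppose that over each incomplete prime component $U$ there is an extension satisfying one of the following conditions:*

(a) *It is discrete, and $I(\theta_U)<\infty$ almost surely.*

(b) *The variables in $U$ are real, and $\theta_U$ almost surely has a Lebesgue density.*

(c) *It is smooth.*

*Then there is a law on $M(\mathcal G)$ with clique marginals $\{\mathcal M_C\}$ under which $\theta_A\perp\!\!\!\perp\theta_B\mid\theta_S$ whenever $S$ separates $A$ from $B$.*

*If the $\mathcal M_C$ are concentrated on regular distributions and (c) holds for each $U$, this law can be chosen concentrated on regular distributions. In the normal case the same is true if each $U$ satisfies (a) or (c).*

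PROOF. Apply Corollary 3.3, Proposition 4.2 or Proposition 4.4 to each $\mathcal G_U$, and combine the results by Proposition 2.4. The last two statements follow from Proposition 4.4 and the note after Lemma 3.1, since $\star$ preserves regularity. □

Each of (a)–(c) is inherited by marginal laws, which gives the following form of the result.

**COROLLARY 5.2.** *For every law over $V$ satisfying (a), (b) or (c), there is a globally hyper Markov law with the same clique marginals.*

The assumption that some extension exists cannot be omitted. On a nondecomposable graph it does not follow from hyperconsistency, even for laws concentrated at single points [Vorob'ev (1962)]. In two broad cases it is all that is required. The second includes all cycles and rectangular lattices.

**COROLLARY 5.3.** (i) *Let the sample spaces be finite and the $\mathcal M_C$ discrete. A globally hyper Markov extension exists if and only if some extension exists.*

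(ii) *Let any two cliques share at most one vertex, and let each $\mathcal M_C$ be smooth. Among laws concentrated on regular distributions, a globally hyper Markov extension exists if and only if some extension exists.*

PROOF. For (i), the image of any extension under $\theta\mapsto\bar\theta$ is an extension satisfying (a).

For (ii), the vector $\tau$ splits into disjoint blocks $\tau_C$, $C\in\mathcal C$. Let $P$ be the distribution of $\omega$ under an extension, and partition $\Omega$ into countably many half-open cubes $R$. If $P(R)>0$, the distribution of $(\xi_C,\tau_C)$ under $P(\cdot\mid R)$ is absolutely continuous with respect to its distribution under $P$. So under $P(\cdot\mid R)$ the block $\tau_C$ has a conditional density given $\xi_C$.

Draw $\xi$ from $P(\cdot\mid R)$, and then draw the blocks independently from these densities. The resulting point lies in $R$, and each $(\xi_C,\tau_C)$ keeps its distribution. Mixing with weights $P(R)$ and passing to $\theta^\omega$ gives a smooth extension. □

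### 5.2. *What decomposability is needed for.*

**PROPOSITION 5.4.** *Suppose there is a smooth extension. The globally hyper Markov extension is unique if $\mathcal G$ is decomposable. Otherwise there are continuum many, even among laws concentrated on regular distributions.*

PROOF. The first statement is Theorem 3.9 of DL. A nondecomposable graph has an incomplete prime component. Proposition 4.4 gives continuum many choices over it, and Proposition 2.4 retains each choice as a marginal. □

In the normal model, the singularity of our solutions is not an accident of the construction.

**THEOREM 5.5.** *Let $\mathcal G$ be nondecomposable. Under any globally hyper Markov law concentrated on centred nonsingular normal distributions, the moment vector $\omega$ has a distribution singular with respect to Lebesgue measure.*

PROOF. Suppose $s$ is a simplicial vertex. Any separation of $\mathcal G_{V\setminus\{s\}}$ becomes one of $\mathcal G$, with the same intersection, on adding $s$ to a side containing $\mathrm{bd}(s)$. So the marginal law over $V\setminus\{s\}$ is globally hyper Markov. Its moment vector is a subvector of $\omega$, and its graph is still nondecomposable. We may therefore assume that there is no simplicial vertex.

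Take $v$, $u$, $N$ and the paths given by Lemma A.1. Put

$$A=\mathrm{cl}(v),\qquad B=V\setminus\{v\},\qquad S=\mathrm{bd}(v),\qquad R=V\setminus A.$$

We use the free entries of $K=\Sigma^{-1}$ as coordinates; they give the same null sets as $\omega$. The matrix $L=\Sigma_{SS}^{-1}$ has entries

$$L_{st}=K_{st}-K_{sv}K_{vt}/K_{vv}-K_{sR}K_{RR}^{-1}K_{Rt}.\tag{6}$$

Fix $w_0\in N$ and put $\alpha=K_{uv}K_{vw_0}/K_{vv}$. Row $v$ of $K$ is determined by $\theta_A$, and the rows indexed by $R$ are determined by $\theta_B$. As $K_{uw_0}=0$, equation (6) shows that $\alpha$ is a function of $\theta_B$ as well as of $\theta_A$. By (1), it is conditionally independent of itself given $\theta_S$. The law is thus concentrated on a set

$$Z=\{K:\alpha=h(L)\}$$

with $h$ Borel. We show that any such set is null.

For $w\in N$ let $b_w\in R$ be the vertex following $u$ on the path to $w$. Define the $N\times N$ matrix $\Delta$ by

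$$\Delta_{ww'}=(K_{RR}^{-1}K_{RN})_{b_ww'}.$$

Consider the $K$ with unit diagonal, with $-\varepsilon$ on the edges of the paths not incident to $u$, and with zeros elsewhere. For small $\varepsilon>0$ the matrix $\Delta$ is then diagonal and nonsingular, because the paths are disjoint apart from $u$. So the rational function $\det\Delta$ is nonzero almost everywhere.

On the set where $\det\Delta\neq0$ we change coordinates. Replace $(K_{ub_w})_{w\in N}$ by $(L_{uw})_{w\in N}$, and replace the free entries of $K_{SS}$ by the corresponding entries of $L$. By (6), the first replacement is affine with matrix $-\Delta$, all its coefficients depending only on retained coordinates. The second is a translation by terms not involving $K_{SS}$. The change is therefore a diffeomorphism onto its image.

Each entry $L_{st}$ is now a coordinate, unless $s$ and $t$ are distinct, nonadjacent and both different from $u$. In that case (6) expresses it through retained coordinates other than $K_{uv}$. Hence, in the new coordinates, $L$ does not depend on $K_{uv}$. But $\alpha$ is strictly monotone in $K_{uv}$ whenever $K_{vw_0}\neq0$. So almost every line in the direction of $K_{uv}$ meets $Z$ at most once, and $Z$ is null by Fubini's theorem. □

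## 6. Some special cases.

### 6.1. *Sampling theory.*

The empirical distribution of a sample of size $n$ from a finite table has a law with finite support. Theorem 3.2 therefore gives, on every graph, a canonical globally hyper Markov law under which each $n\theta_C$ is multinomial. If the graph is decomposable and the sampled distribution is Markov, uniqueness identifies it with the hyper multinomial law of DL. Starting instead from the Wishart law of a sample covariance matrix with $n\ge|V|$, Theorem 5.1 gives counterparts of the hyper Wishart law.

These counterparts cannot arise from maximum likelihood. For $n\ge|V|$ the estimator in the covariance selection model is $\theta^\omega$, where $\omega$ is the vector of sample moments, and this vector has a density. By Theorem 5.5, together with Theorems 3.10 and 4.22 of DL, the law of the estimator is globally hyper Markov if and only if the graph is decomposable.

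### 6.2. *Prior laws.*

A Dirichlet law on the full table and an inverse Wishart law on the full covariance matrix are both smooth. Every graphical log-linear or covariance selection model thus has globally hyper Markov priors with the induced Dirichlet or inverse Wishart clique marginals. In the decomposable case these are the hyper Dirichlet and hyper inverse Wishart laws. The property persists after observing complete data, because for each separation the likelihood is a function of $\theta_A$ times a function of $\theta_B$.

On a nondecomposable graph the conjugate prior of Roverato (2002) has a density, and so is not globally hyper Markov. If the graph is prime, however, the density assertion of Lemma 4.1 shows that this prior is a weak limit of globally hyper Markov laws having exactly its clique marginals.

### 6.3. *An explicit law on the cycle.*

Finally we show that (1) can hold on a prime graph without $\theta_S$ determining $\theta$.

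**EXAMPLE 6.1.** Let $X_1,\dots,X_m\in\{-1,1\}$ lie on a cycle of length $m\ge4$, with $X_{m+1}=X_1$. Fix $0<c<1$ and let $(y_1,\dots,y_m)$ have a Dirichlet distribution. Put $t_i=c^{y_i}$ for $i<m$ and $t_m=-c^{y_m}$, and define

$$\theta(x)=\frac{1}{2^m(1-c)}\prod_{i=1}^m(1+t_ix_ix_{i+1}).$$

Regard $y_i$ as the length of the $i$th edge. For $u<v$ and $s=y_u+\dots+y_{v-1}$,

$$\mathbf E_\theta(X_uX_v)=\frac{c^s-c^{1-s}}{1-c},$$

which is strictly decreasing in $s$. Summing out a variable multiplies the two adjacent coefficients $t_i$. Hence, for $|A|\geq 2$, the marginal $\theta_A$ and the lengths of the arcs into which $A$ cuts the cycle determine each other.

In a proper separation $|S|\ge2$, and each arc cut out by $S$ lies within $A$ or within $B$. Given the lengths of these arcs, their subdivisions are independent under the Dirichlet distribution. The law of $\theta$ is therefore globally hyper Markov.

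## APPENDIX

### A. Graph theory.

The following lemma adapts the connectivity property of maximum adjacency orderings due to Nagamochi and Ibaraki (1992) and Frank, Ibaraki and Nagamochi (1993). We give a direct proof.

**LEMMA A.1.** *Let $\mathcal G$ be a nonempty graph with no simplicial vertex. There are adjacent vertices $v$ and $u$ such that the set $N$ of vertices in $\mathrm{bd}(v)\setminus\{u\}$ not adjacent to $u$ is nonempty, and such that $u$ is joined to the members of $N$ by paths which meet only in $u$ and have all their interior vertices outside $\mathrm{cl}(v)$.*

PROOF. For a numbering $v_1,\dots,v_n$, put $V_i=\{v_1,\dots,v_i\}$ and let $d_i(w)$ be the number of neighbours of $w$ in $V_i$. Choose the numbering so that $v_{i+1}$ maximizes $d_i$ outside $V_i$. Let $v=v_n$. As $v$ is not simplicial, there is a last vertex $u=v_{m+1}$ of $\mathrm{bd}(v)$ which is nonadjacent to another vertex of $\mathrm{bd}(v)$. Then $\varnothing\ne N\subseteq V_m$. Put $d=d_m(v)$, so that $d\le d_m(u)$.

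Let $\mathcal H$ be the graph induced on $V_m\cup\{u,v\}$, with the edge $uv$ deleted. Suppose $T\subseteq V_m$ separates $u$ from $v$ in $\mathcal H$. Colour the component of $u$ in $\mathcal H\setminus T$ red and the rest of $\mathcal H\setminus T$ blue. For $0\le i\le m$, let $r_i$ and $b_i$ be the largest values of $d_i$ among red and blue vertices outside $V_i$. We claim that

$$\min(r_i,b_i)\le|T\cap V_i|.$$

This holds for $i=0$. If $v_{i+1}\in T$, the left side increases by at most one and the right side by one. If $v_{i+1}$ is red, then $r_i\ge b_i$ by the choice of numbering, and $b_{i+1}=b_i$ because $v_{i+1}$ has no blue neighbour. So the left side does not increase. The blue case is symmetric, and the claim follows. Taking $i=m$ gives $|T|\ge d$.

By Menger's theorem, $\mathcal H$ contains $d$ internally disjoint paths from $u$ to $v$. Since $v$ has exactly $d$ neighbours in $\mathcal H$, each neighbour lies on one path, and each path contains just one neighbour, immediately before $v$. Keep the paths through $N$ and delete $v$ from them. □

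### B. Proof of Lemma 4.1.

The set $\mathcal Q$ is closed in the Polish space of probabilities on $\Omega$, so Baire's theorem applies to it. For $\phi\in\Phi$ define

$$e_\phi(Q)=\inf_h\int\min\{1,|\omega-h(\phi(\omega))|\}\,dQ,$$

where $h$ ranges over continuous maps from $\mathbb R$ to $\mathbb R^d\times\mathbb R^J$. As an infimum of continuous functionals, $e_\phi$ is upper semicontinuous. The infimum is unchanged if Borel maps are allowed, since these are almost sure limits of continuous ones. By passing to an almost surely convergent subsequence, we see that $e_\phi(Q)=0$ if and only if $\omega$ is almost surely a Borel function of $\phi(\omega)$.

It is thus enough to show that each open set $\{e_\phi<\varepsilon\}$ is dense. Given $Q\in\mathcal Q_0$ and $0<\delta<1$, we construct $\tilde Q\in\mathcal Q_0$ within Prokhorov distance $\delta$ of $Q$, with $e_\phi(\tilde Q)\le2\delta$.

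*Localization.* Consider the half-open dyadic cubes of diameter less than $\delta$ whose closure lies in $\Omega$ and satisfies (5) throughout, for one fixed pair of indices which are apart. The maximal such cubes are disjoint and cover $\lambda$-almost all of $\Omega$. Choose finitely many, $R_1,\dots,R_m$, with total $Q$-mass exceeding $1-\delta$. Let $T_i$ be the set of reals with fractional part in $[(i-1)/m,i/m)$.

Fix $i$, and let $j,k$ be the indices belonging to $R_i$. Write $x=\tau_j$, $y=\tau_k$, and $z$ for all the remaining coordinates, including $\xi$. For a function $g$ put

$$g^{(1)}(x,z)=\int g\,dy,\qquad g^{(2)}(y,z)=\int g\,dx.$$

Let $q$ be the $\lambda$-density of the restriction of $Q$ to $R_i$, and define

$$g_n=m\,q\,\mathbf 1\{n\phi\in T_i\}.$$

For integrable $F$ on the line we have $m\int F(t)\mathbf 1\{nt\in T_i\}\,dt\to\int F(t)\,dt$. This is Fejér's lemma; it is clear for step functions and extends by approximation. For fixed $(x,z)$, the map $y\mapsto\phi$ is a diffeomorphism on the side of the cube. Substituting $t=\phi$ gives $g_n^{(1)}\to q^{(1)}$ almost everywhere. The convergence also holds in $L^1$, since $g_n^{(1)}\le mq^{(1)}$. In the same way $g_n^{(2)}\to q^{(2)}$ in $L^1$.

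*Correction of the marginals.* We use a conditional form of the rounding device of Altschuler, Weed and Rigollet (2017). Put

$$f_n=g_n\min\{1,\;q^{(1)}/g_n^{(1)},\;q^{(2)}/g_n^{(2)}\},$$

omitting any ratio with zero denominator. Then $f_n^{(l)}\le q^{(l)}$ for $l=1,2$, and

$$\int(g_n-f_n)\,d\lambda\le\|g_n^{(1)}-q^{(1)}\|_1+\|g_n^{(2)}-q^{(2)}\|_1\longrightarrow0.$$

In particular $\int f_n\,d\lambda\to Q(R_i)$. Let $c_n(z)=\iint(q-f_n)\,dx\,dy\ge0$ and, with $0/0=0$, set

$$\tilde q=f_n+\frac{(q^{(1)}-f_n^{(1)})(q^{(2)}-f_n^{(2)})}{c_n}.$$

This function is nonnegative and vanishes outside the cube. It satisfies $\tilde q^{(1)}=q^{(1)}$ and $\tilde q^{(2)}=q^{(2)}$. Every $F\in\mathcal J$ omits $j$ or $k$, so replacing $q$ by $\tilde q$ does not alter the distribution of $(\xi,\tau_F)$.

*Conclusion.* Make this replacement in all $m$ cubes with the same $n$, leaving $Q$ unchanged elsewhere. The result $\tilde Q$ belongs to $\mathcal Q_0$. Mass has moved only within cubes, so $\tilde Q$ is within distance $\delta$ of $Q$. For large $n$ it gives probability greater than $1-\delta$ to

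$$\bigcup_i\big(R_i\cap\{n\phi\in T_i\}\big).$$

Let $h(t)$ be the centre of $R_i$ when $nt\in T_i$. On the displayed set $|\omega-h(\phi(\omega))|<\delta$, and hence $e_\phi(\tilde Q)\le2\delta$. This proves that the required set is a dense $G_\delta$.

Finally, this set does not contain $P$. Indeed, within any of the cubes above and for fixed $z$, we may use $(\phi,y)$ as coordinates, and the set on which $y$ equals a given Borel function of $\phi$ is null. So the convex set $\mathcal Q$ has at least two points, and therefore no isolated points. A dense $G_\delta$ subset of a nonempty Polish space without isolated points has the cardinality of the continuum. □
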